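# Score Function Features without Decay Conditions: Sharp Higher Order Stein Identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score function features turn labeled samples into information about the derivatives of the label function. The underlying higher order Stein identity was established under $m$ decay conditions, which couple the lower order scores with derivatives of the unknown label function. In this paper, we determine when these conditions can be removed. For inputs of dimension at least two, we show that the identity holds at every order whenever its two sides exist, with no condition at infinity. We then consider scalar inputs, and label functions that are singular at the boundary of the support. Here the identity still needs no further assumption at orders one and two. At every higher order, it holds if the top derivative of the label function has a moment of some order greater than $3/2$. Smooth counterexamples show that a moment of order $3/2$ is not enough.

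## 1 Introduction

Many spectral methods for supervised learning begin by correlating the label with a feature of the input. Let $x\in\mathbb R^d$ be an input with density $p$, and let $G(x)=\mathbb E[y\mid x]$ be the label function. Janzamin, Sedghi and Anandkumar (2014) proposed the score function features $\mathcal S_m=(-1)^m\nabla^{(m)}p/p$ and proved that

$$
\mathbb E[G(x)\otimes \mathcal S_m(x)]=\mathbb E[\nabla^{(m)}G(x)]. \tag{1}
$$

The left side can be estimated from samples, while the right side reveals the parameters of many discriminative models. The identity has been used for neural networks (Janzamin et al., 2015), index models (Yang et al., 2017; Na and Kolar, 2018) and tensor estimation (Hao et al., 2018).

The original proof integrates by parts $m$ times. It assumes that each of the tensors

$$
p\,\nabla^{(i)}G\otimes \mathcal S_{m-1-i},\qquad i=0,\dots,m-1, \tag{2}
$$

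tends to zero at the boundary of the support, including at infinity. These tensors do not appear in (1), and they depend on the function to be learnt. Is their decay needed? Can both sides of (1) exist and yet differ? If so, which moments rule this out? We answer these questions for every order and dimension.

### 1.1 Summary of Results

Suppose that $p$ is $C^m$ on $\mathbb R^d$ and that both expectations in (1) exist. The table lists the additional assumption under which we prove (1). The formal results require only weak derivatives.

| Domain on which $G$ is regular | $m\le 2$ | $m\ge 3$ |
|---|---|---|
| $\mathbb R^d$, $d\ge2$ | none | none |
| $\mathbb R$ | none | $\nabla^{(m)}G\in L^r(p)$ for some $r>3/2$ |
| Interior of the support, any $d$ | none | $\nabla^{(m)}G\in L^r(p)$ for some $r>3/2$ |

**Can these assumptions be weakened?** In both places where the exponent $3/2$ appears, the identity can fail at $r=3/2$, for every $m\ge3$. The weak differentiability of $p$ that we assume for the first row is also necessary.

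**Contrasting with the original theorem:** When $d\ge2$ or $m\le2$, our results contain the theorem of Janzamin et al. (2014). All conditions at infinity disappear, and at a finite boundary point only the symmetrized sum of the tensors (2) has to vanish. When $d=1$ and $m\ge3$, some extra condition is unavoidable, and we provide a sharp moment condition as an alternative to decay.

### 1.2 Overview of our approach

**Multivariate inputs:** The difference between the two integrands in (1) is the symmetrized gradient of a tensor field. When $d\ge2$, such gradients satisfy a differential constraint, which forces their integral to vanish.

**The critical exponent:** On a line there is no such constraint, and most of our work concerns this case. We replace the density by an extremal nonnegative spline, which has as many zeros as its knots allow. We then cut this spline off by giving up a bounded number of zeros. The main step is to bound the cost of the cutoff independently of the positions of the knots.

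### 1.3 Related Work

**Stein's identity:** The first order identity is classical (Stein, 1981; Stein et al., 2004). Mijoule et al. (2021) develop a multivariate first order theory under Sobolev conditions, and Liu et al. (2026) work with weak first order scores. Na and Kolar (2018) state the identities of orders one and two assuming that the expectations exist, and refer to earlier papers for the proofs. Theorem 4 proves that formulation for $C^2$ functions. For general $m$ and $d=1$, Bobkov (2024, Section 6) proves (1) for polynomials $G$ of degree $m$, assuming $\mathbb E\,\mathcal S_m^2<\infty$ and $\mathbb E\,x^{2m}<\infty$. This is a special case of Theorem 4. We know of no earlier counterpart of the threshold $3/2$ or of the counterexamples.

**Canceling operators:** The mechanism behind Theorem 2 is due to Van Schaftingen (2013, Propositions 2.1 and 3.8). He shows that integrable fields satisfying the higher order Saint-Venant conditions have integral zero when $d\ge 2$. We apply his scaling argument to (1), after a reduction to planes that accommodates weak derivatives.

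**Zeros of splines:** We use Descartes' rule for splines (Goodman, 1994; de Boor, 1997). The idea that equality in a zero count determines sign patterns appears in de Boor and Schoenberg (1976). Counting the zeros of an extremal nonnegative function is a standard device for moment problems (Karlin and Studden, 1966).

## 2 Problem Formulation

In this section, we describe the assumptions on the input and the label function.

**Regularity:** Let $\Omega\subseteq\mathbb R^d$ be an open set with $\mathbb P(x\in\Omega)=1$. We write $W^{m,1}_{\rm loc}(\Omega)$ for the functions whose weak derivatives up to order $m$ are locally integrable in $\Omega$. The label function may be tensor valued. Our standing assumption is

$$
p,G\in W^{m,1}_{\rm loc}(\Omega),\qquad \mathbb E\|G\otimes\mathcal S_m\|<\infty,\qquad \mathbb E\|\nabla^{(m)}G\|<\infty. \tag{A}
$$

The density may vanish inside $\Omega$. In particular, we may take $\Omega=\mathbb R^d$ for a compactly supported density, provided $p$ and $G$ are regular on the whole space.

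**Boundary points:** For $v\in\mathbb R^d$, define the boundary form

$$
B_v=\sum_{k=0}^{m-1}(-1)^k\,\partial_v^kp\;\partial_v^{m-1-k}G .
$$

We call $x_0\in\partial\Omega$ *null* if $B_v(x)\to0$ for every $v$ as $x\to x_0$ in $\Omega$. We call it *flat* if $\nabla^{(k)}p(x)\to0$ for all $0\le k<m$. These limits are taken outside a fixed set of measure zero. Infinity is never counted as a boundary point.

Under the decay conditions (2), every boundary point is null. If $p\in C^m(\mathbb R^d)$ and $\Omega$ is the interior of its support, every boundary point is flat, whatever $G$ is. Some condition at finite boundary points is needed: for $p=e^{-x}$ on $(0,\infty)$ and $G=1$, the two sides of (1) are $1$ and $0$.

## 3 When Score Functions Yield Derivatives: Informal Results

We first state the results informally and discuss them. The precise versions are in Section 4.

**Theorem 1** (Stein identities without decay, *informal statement*). *For multivariate inputs and globally regular $p$ and $G$, the identity (1) holds whenever both sides exist. For scalar inputs or singular label functions, this remains true exactly for $m\le2$. For $m\ge3$, the critical moment of $\nabla^{(m)}G$ has order $3/2$.*

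**Integrability does not imply decay:** Let $d\ge2$, let $p$ be any smooth positive density, and let $\zeta\ne0$ be a smooth bump function. Put

$$
G(x)=\sum_{j\ge1}\frac{\rho_j^{m-1}}{p(je_1)}\,\zeta\Big(\frac{x-je_1}{\rho_j}\Big).
$$

If the radii $\rho_j$ decrease fast enough, the $j$-th bump contributes $O(\rho_j^{d-1})$ to the expectations in (A). Thus (A) holds, although $p\nabla^{(m-1)}G$ does not tend to zero.

**Where the exponent comes from:** A smooth nonnegative density vanishes at least quadratically at an interior zero $z$. Giving up one order of vanishing multiplies it by roughly $|x-z|^{-1}$. This factor lies in $L^{r'}(p)$ near $z$ when $r'<3$, and the dual range is $r>3/2$. The appendix turns this heuristic into a proof.

## 4 Formal Statement of the Results

### 4.1 Higher order Stein identity for multivariate inputs

**Theorem 2** (No conditions at infinity). *Let $d\ge2$ and $m\ge1$. Assume (A), and suppose that every point of $\partial\Omega$ is null. Then (1) holds. In particular, for $\Omega=\mathbb R^d$, assumption (A) alone implies (1).*

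This characterizes the input distributions that admit such features.

**Corollary 3.** *Let $p$ be a density on $\mathbb R^d$, $d\ge2$. The following are equivalent.*

1. *There is a tensor-valued $T$, with $pT$ locally integrable, such that $\mathbb E[GT]=\mathbb E[\nabla^{(m)}G]$ for every smooth scalar $G$ for which both expectations exist.*
2. *$p\in W^{m,1}_{\rm loc}(\mathbb R^d)$.*

*In this case, $T=\mathcal S_m$ almost surely.*

### 4.2 Higher order Stein identity under a moment condition

**Theorem 4** (Moment condition). *Let $d\ge1$. Assume (A), and suppose that every point of $\partial\Omega$ is null or flat. If $m\ge3$, assume also that*

$$
\mathbb E\|\nabla^{(m)}G(x)\|^r<\infty\quad\text{for some } r>3/2 .
$$

*Then (1) holds.*

No integrability is required of $G$ itself, of its intermediate derivatives, or of the scores on their own.

### 4.3 Sharpness

**Theorem 5** (Failure at the critical exponent). *Let $m\ge3$. In each of the following settings, there are $p$ and a scalar $G$ that satisfy (A) and $\mathbb E\|\nabla^{(m)}G\|^{3/2}<\infty$, but violate (1).*

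*(a) $\Omega=\mathbb R$, the functions $p>0$ and $G$ are $C^\infty$, $\mathbb E|G|<\infty$, and $G\mathcal S_m$ has moments of all orders.*

*(b) The dimension is arbitrary, $\Omega$ is a half-space, $p\in C^\infty(\mathbb R^d)$ is positive exactly on $\Omega$, and $G\in C^\infty(\Omega)$.*

In case (a) with $y=G(x)$, the empirical cross-moment obeys the central limit theorem, but it is centered at the wrong value. All proofs are given in the appendix.

# Appendix

## A Proof of Theorems

We argue entry by entry, so $G$ is scalar. Throughout, $n=m-1$. For functions on an interval, put

$$
B[f,g]=\sum_{k=0}^n(-1)^kf^{(k)}g^{(n-k)},\qquad\text{so that}\qquad B[f,g]'=fg^{(m)}-(-1)^mf^{(m)}g. \tag{3}
$$

Let $F_v=p\,\partial_v^mG-(-1)^mG\,\partial_v^mp$. The weak derivatives of $p$ vanish almost everywhere on $\{p=0\}\cap\Omega$, so (A) gives $F_v\in L^1(\Omega)$. A symmetric tensor is determined by its contractions with the tensors $v^{\otimes m}$. Hence (1) is equivalent to

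$$
\int_\Omega F_v=0\quad\text{for every unit vector } v. \tag{4}
$$

We also use the standard fact that a Sobolev function restricts to a Sobolev function, with the corresponding derivatives, on almost every member of a family of parallel lines or planes.

**Proof of Theorem 2:** By rotation, it suffices to prove (4) for $v=e_1$. By restricting to planes parallel to $e_1,e_2$ and applying Fubini's theorem, we may assume $d=2$. The normalization of $p$ plays no role.

Extend $B_v$ and $F_v$ by zero outside $\Omega$. In two dimensions $W^{1,1}_{\rm loc}\subset L^2_{\rm loc}$, so $B_v$ is locally integrable in $\Omega$. It is essentially bounded near each boundary point, and hence lies in $L^1_{\rm loc}(\mathbb R^2)$.

On almost every line in direction $v$, (3) holds on each component of the intersection with $\Omega$, and $B_v$ tends to zero at the finite endpoints. Integrating against a test function on each component gives $\partial_vB_v=F_v$ as distributions on $\mathbb R^2$.

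Write $B_v=\sum_{k=0}^n b_kv_1^{n-k}v_2^k$ and $F_v=\sum_{k=0}^mF_kv_1^{m-k}v_2^k$. Then $F_k=\partial_1b_k+\partial_2b_{k-1}$, with $b_{-1}=b_m=0$. The following sum therefore telescopes:

$$
\sum_{k=0}^m(-1)^k\partial_1^k\partial_2^{m-k}F_k=0 .
$$

Take $\phi\in C_c^\infty(\mathbb R^2)$ equal to $x_2^m/m!$ near the origin. Testing against $R^m\phi(x/R)$ gives

$$
\sum_{k=0}^m(-1)^k\int F_k(x)\,(\partial_1^k\partial_2^{m-k}\phi)(x/R)\,dx=0 .
$$

As $R\to\infty$, dominated convergence yields $\int F_0=0$, which is (4) for $v=e_1$. $\square$

**Proof of Corollary 3:** Theorem 2 shows that 2 implies 1. Conversely, taking $G\in C_c^\infty$ in 1 gives $\nabla^{(m)}p=(-1)^mpT$ as distributions. A distribution whose derivatives of order $m$ are locally integrable lies in $W^{m,1}_{\rm loc}$ (Maz'ya, 2011, Section 1.1.2). $\square$

**Proof of Theorem 4:** Put $r=1$ if $m\le2$. Fix $v$, and let $f,g$ be the restrictions of $p,G$ to a line in direction $v$. For almost every such line, $|f^{(m)}g|+f+f|g^{(m)}|^r$ is integrable over its intersection with $\Omega$.

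By (3), the integral of $F_v$ over a component of this intersection is the difference of the limits of $B[f,g]$ at its ends. At a null endpoint, the limit is zero by definition. At a flat or infinite endpoint, it is zero by Lemma 10 below, after a reflection for left endpoints. Fubini's theorem gives (4). $\square$

**Proof of Theorem 5:** We construct one block, place rescaled copies of it side by side, and smooth them.

*Step 1: the block.* Let $k=\lceil n/2\rceil$ and fix $0<x_1<\dots<x_k$. Let $X$ list each of these points twice, and put $\omega(x)=\prod_i(x-x_i)^2$.

If $n$ is even, let $f=\omega$. If $n$ is odd, then $k\ge2$. Fix $t\in(x_1,x_2)$, and let $f$ be $(x-t)_+^n$ minus its Hermite interpolant of degree at most $n$ on $X$. In divided difference notation,

$$
f(x)=\omega(x)\,[X,x](\cdot-t)_+^n .
$$

The last factor is positive, because it is a positive multiple of the B-spline with knots $X,x$, evaluated at an interior point $t$ of its support.

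In both cases, $f\ge0$ vanishes only at the $x_i$. Choose $x_*>x_k$ with $f(x_*)<f(0)$. After rescaling, we have $x_*=1$, $f(0)=1$ and $f(1)=\lambda\in(0,1)$.

If $n$ is even, let $g$ be the B-spline of degree $n$ with knots $0,X,1$. If $n$ is odd, let $M_1,M_2$ be the B-splines of degree $n$ with knots $0,X$ and $X,1$. Put $g=M_2(t)M_1-M_1(t)M_2$, so that $g(t)=0$. In both cases we may normalize $g$ to equal $x^n$ on $[0,x_1]$. It is $C^{n-2}$, and it equals $\gamma(x-1)^n$ on $[x_k,1]$ for some $\gamma$.

By (3), $B[f,g]$ is constant between breakpoints. It has no jump at $x_i$, where $f=f'=0$, nor at $t$, where $g=0$. Evaluating at the two ends gives

$$
B[f,g]\equiv n!,\qquad \gamma=1/\lambda .
$$

*Step 2: chaining.* Let $h_j=1/j$ in case (a), and $h_j=1/j^2$ in case (b). Put $a_1=0$, $a_{j+1}=a_j+h_j$ and $I_j=[a_j,a_{j+1}]$. For $x=a_j+h_j\xi\in I_j$, define

$$
\bar p(x)=\lambda^jf_j(\xi),\qquad G(x)=\lambda^{-j}h_j^n\,g_j(\xi),
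$$

where $f_j,g_j$ are the smoothed versions of $f,g$ constructed next. Before smoothing, $\bar p$ is continuous and $B[\bar p,G]=n!$. Moreover, $G=\lambda^{-j}(x-a_j)^n$ on both sides of each junction $a_j$.

*Step 3: smoothing.* Fix $\varphi\in C_c^\infty(1,2)$ with integral one and vanishing moments of orders $1,\dots,n$. Convolution with $\varphi_\theta=\theta^{-1}\varphi(\cdot/\theta)$ preserves polynomials of degree at most $n$. It therefore smooths an isolated breakpoint $y$ while changing the function only on $[y,y+2\theta]$.

Fix a small $\theta>0$. Let $\theta_j=\theta e^{-j^2}$ in case (a), and $\theta_j=\theta j^{-2}$ in case (b). On block $j$, we make three changes.

- Continue $f$ to the left of $0$ by the preceding block, that is, by $\lambda^{-1}f(1+\xi h_j/h_{j-1})$, with $h_0=1$. Smooth it with $\varphi_{\theta_j}$ at $0$, and at $t$ if $n$ is odd.
- Smooth $g$ at each $x_i$ with the kernel $L^{-1}\sum_{l=L+1}^{2L}\varphi_{2^{-l}}$, where $L=L_j$ is large. This gives $g_j$.
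- Add $\delta_j\zeta$ to the smoothed $f$. Here $0<\delta_j\le\theta_j$, and $\zeta\in C_c^\infty(0,1)$ is a fixed nonnegative function equal to one near the $x_i$. This gives $f_j>0$.

The derivative $g_j^{(m)}$ is supported on the disjoint intervals $x_i+(2^{-l},2^{1-l})$. There, $|g_j^{(m)}|\le C4^l/L$ and $f\le C4^{-l}$. Thus

$$
\int_0^1f\,|g_j^{(m)}|^{3/2}\le C\sum_{l=L+1}^{2L}2^{-l}\,4^{-l}\,8^lL^{-3/2}=CL^{-1/2}.
$$

Choosing first $L_j$ and then $\delta_j$, we arrange that $\int_{I_j}\bar p\,|G^{(m)}|^{3/2}\le2^{-j}$.

The remaining bounds have constants independent of $j$. The functions $f_j,g_j$ are bounded, and $|f_j^{(i)}|\le C_i\theta_j^{-i}$ for all $i$. For $i\le m$, we have the following.

- On $[0,2\theta_j]$, $|f_j^{(i)}|\le C\theta_j^{-n}$ and $|g_j|\le C\theta_j^n$, since the continued $f$ is Lipschitz.
- On $[t,t+2\theta_j]$, $|f_j^{(i)}|\le C\theta_j^{-1}$ and $|g_j|\le C\theta_j$.
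- Elsewhere, $f_j^{(i)}$ is bounded and $f_j^{(m)}=\delta_j\zeta^{(m)}$.

Also, $f_j$ is bounded away from zero wherever $f_j^{(m)}\ne0$. Changing variables, we obtain for $0\le i<m$ and $q\ge1$

$$
\int_{I_j}\bar p\le C\lambda^jh_j,\qquad
\int_{I_j}|\bar p^{(i)}G|\le Ch_j^{m-i},\qquad
\int_{I_j}\bar p\,\Big|\frac{G\bar p^{(m)}}{\bar p}\Big|^q\le C_q(\lambda^jh_j)^{1-q}\theta_j. \tag{5}
$$

*Step 4: conclusion.* Extend $\bar p>0$ and $G$ smoothly to $x<0$, with $\bar p=e^x$ and $G=0$ for $x\le-1$. Let $b=\sum_jh_j$. The form $B[\bar p,G]$ is zero for $x\le-1$ and equals $n!$ just to the left of each $a_{j+1}$. Both terms below are integrable by Step 3, so (3) gives

$$
\int_{-\infty}^b\big(\bar p\,G^{(m)}-(-1)^m\bar p^{(m)}G\big)=n!\ne0 .
$$

In case (a), $b=\infty$ and all bounds in (5) are summable. Normalizing $\bar p$ gives the example.

In case (b), $b<\infty$. Since $|\bar p^{(i)}|\le C_i\lambda^jj^{4i}$ on $I_j$, the extension of $\bar p$ by zero is smooth. Multiply the normalized $\bar p$ by a standard Gaussian density in the other $d-1$ coordinates, and let $G$ depend only on the first coordinate. Then (5) with $q=1$ gives (A), while (4) fails for $v=e_1$. $\square$

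### A.1 Auxiliary lemmas

Until Lemma 10, assume $n\ge1$. Constants $C$ depend only on $m$ and $r$.

**Spline preliminaries:** A *spline* is a $C^{n-1}$ piecewise polynomial of degree at most $n$. We write $\Delta w(t)$ for the jump of $w^{(n)}$ at $t$. The *multiplicity* of a zero of a $C^{n-1}$ function $w$ is the largest $k\le n$ such that $w,\dots,w^{(k-1)}$ vanish there. Zeros are counted with multiplicity unless they are called distinct.

Let $(t_i)_{i\in\mathbb Z}$ be strictly increasing knots tending to $\pm\infty$. We call the intervals $(t_i,t_{i+1})$ *gaps*. Let $N_i$ be the normalized B-spline of degree $n$, which is positive exactly on $(t_i,t_{i+m})$. We use three known facts. For the first two, see de Boor (2001, Chapters IX and X).

**(B1)** On any compact interval, the B-splines that do not vanish identically form a basis of the splines with these knots. For $0\le l\le n$, the derivative $N_i^{(n)}$ has sign $(-1)^l$ on $(t_{i+l},t_{i+l+1})$.

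**(B2)** Marsden's identity holds: $(x-y)^n=\sum_i\omega_i(y)N_i(x)$, where $\omega_i(y)=\prod_{l=1}^n(t_{i+l}-y)$.

**(B3)** (Goodman, 1994; de Boor, 1997.) If $\sum_{i=j}^k|c_i|N_i>0$ on $(t_j,t_{k+m})$, then the number of zeros of $\sum_{i=j}^kc_iN_i$ in this interval is at most the number of sign changes in $c_j,\dots,c_k$, with zero entries deleted.

Suppose that $c_j,\dots,c_k$ are nonzero and alternate in sign, and let $w=\sum_{i=j}^kc_iN_i$ and $I_w=(t_j,t_{k+m})$. By (B1), $w^{(n)}$ is nonzero and alternates in sign over the gaps of $I_w$. Also, at each knot $t$, the nonzero terms $c_i\Delta N_i(t)$ have a common sign. We call $w$ *saturated* if, in addition, it has $k-j$ zeros in $I_w$.

**Lemma 6** (Splitting at a zero). *Let $w=\sum_{i=j}^kc_iN_i$ be saturated, and let $z\in I_w$ be a zero. There are numbers $1=\chi_j\ge\dots\ge\chi_k=0$ such that $u=\sum\chi_ic_iN_i$ and $\tilde u=w-u$ have the following properties.*

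1. *Both are saturated. The interval $I_u$ omits at least the last gap of $I_w$, and $I_{\tilde u}$ omits at least the first.*
2. *Both vanish at every zero of $w$ other than $z$, and $|\Delta u|,|\Delta\tilde u|\le|\Delta w|$.*
3. *For some $h\in\mathbb R$, wherever $w(x)\ne0$,*
$$
\Big|\frac{u(x)}{w(x)}-\frac h{x-z}\Big|\le1,\qquad \Big|\frac{\tilde u(x)}{w(x)}+\frac h{x-z}\Big|\le1 .
$$

**Proof:** Let $M=k-j+1$. Requiring a spline to have the zeros of $w$ in $I_w$, with the multiplicity at $z$ lowered by one, imposes $M-2$ linear conditions. So there is a solution $u=\sum\chi_ic_iN_i$ with $\chi$ nonconstant.

For $\alpha\notin\{\chi_i\}$, apply (B3) to $u-\alpha w$. The sequence $(\chi_i-\alpha)c_i$ has at least $M-2$ sign changes, so $\chi_i-\alpha$ changes sign at most once. Hence $\chi$ is monotone. Replacing $u$ by a combination of $u$ and $w$ gives the stated normalization. Property 2 follows.

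Let $k'<k$ be the last index with $\chi_{k'}>0$. On $[t_{k'+m},t_{k+m})$, the spline $w$ has the same zeros and multiplicities as $\sum_{i>k'}c_iN_i$. By (B3), there are at most $k-k'-1$ of them. Thus $w$ has at least $k'-j+1$ zeros in $I_u$, and $u$ has at least $k'-j$. So $u$ is saturated. The argument for $\tilde u$ is symmetric, which proves property 1.

For property 3, put $\psi(x)=(x-z)u(x)/w(x)$ where $w(x)\ne0$. We claim that every chord of $\psi$ has slope in $[0,1]$. Otherwise, $\psi(x)=\alpha(x-z)+\beta$ at two distinct points, with $\alpha\notin[0,1]$. Consider

$$
e(x)=(x-z)\big(u(x)-\alpha w(x)\big)-\beta w(x).
$$

This $C^{n-1}$ function vanishes at those two points. It also has all $M-1$ zeros of $w$, and a zero of multiplicity $n$ at each end of $I_w$. By Rolle's theorem, $e^{(n-1)}$ has at least $(M+1+2n)-(n-1)=M+n+2$ distinct zeros in the closure of $I_w$.

On each of the $M+n$ gaps, $e^{(n)}$ is affine with slope $m(u-\alpha w)^{(n)}$. The coefficients of $u-\alpha w$ strictly alternate, so these slopes are nonzero and alternate. In particular, $e^{(n)}$ takes both signs between consecutive zeros of $e^{(n-1)}$. It therefore has at least $M+n+1$ sign changes.

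On the other hand, up to an overall sign, the sign pattern of $e^{(n)}$ is a subsequence of

$$
(-,+),\ (+,-),\ (-,+),\ \dots,
$$

with one pair for each gap. This sequence has only $M+n$ sign changes, a contradiction.

So $\psi$ is Lipschitz and has a limit $h$ at $z$. Then $u/w-h/(x-z)=(\psi(x)-h)/(x-z)$ lies in $[0,1]$, which gives both inequalities. $\square$

For $n\ge2$, let $\ell(z)>0$ be the least $\ell$ such that $[z-\ell,z+\ell]$ contains at least $n$ knots.

**Lemma 7** (Size of the pole). *In Lemma 6, suppose that $n\ge2$ and that $I_w$ contains at least $2n$ knots on each side of $z$. Then $|h|\le C\ell(z)$.*

**Proof:** Write $\ell=\ell(z)$, and let $\tau_1<\dots<\tau_{2n}$ be the first $2n$ knots in $[z-\ell,\infty)$. They lie in $I_w$, and $\tau_n\le z+\ell$.

If $\tau_{i+1}-\tau_i\ge\ell$ for some $n\le i<2n$, take the first such $i$ and put $J=(\tau_i,\tau_i+\ell)$. Otherwise, let $J$ be the longest gap between $\tau_1$ and $\tau_{2n}$. In both cases, $J$ contains no knot and lies within distance $(n+1)\ell$ of $z$. Moreover, on at least one side of $J$, the $n$ nearest knots are within distance $2n|J|$ of it.

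For the following estimate, use an affine change of variable to assume that $J=(0,1)\subseteq(t_l,t_{l+1})$ and $t_{l-n+1}\ge-2n$. Put $y_q=-2n-1-q$ for $0\le q\le n$. The powers $(x-y_q)^n$ form a fixed basis of the polynomials of degree at most $n$. Hence, on $J$,

$$
w(x)=\sum_q\gamma_q(x-y_q)^n,\qquad|\gamma_q|\le C\sup_J|w| .
$$

By (B1) and (B2), $c_i=\sum_q\gamma_q\omega_i(y_q)$ for $l-n\le i\le l$. All these $\omega_i(y_q)$ are positive. Using (B2) again, for $x\in\bar J$,

$$
|u(x)|\le\sum_i|c_i|N_i(x)\le\sum_q|\gamma_q|(x-y_q)^n\le C\sup_J|w| .
$$

Return to the original variable, and take $x\in\bar J$ maximizing $|w|$. Then $w(x)\ne0$ and $|u(x)/w(x)|\le C$. Lemma 6 gives $|h|\le(C+1)|x-z|\le C\ell$. $\square$

**Lemma 8** (Splines with few knots). *Let $n\ge2$, and let the spline $s$ have at most $n-1$ knots in $(z-\ell,z+\ell)$. Then, almost everywhere on $[z-\ell/2,z+\ell/2]$,*

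$$
|s''|\le C\ell^{-3}\int_{z-\ell}^{z+\ell}|s| .
$$

**Proof:** Normalize so that $z=0$, $\ell=1$ and the integral is one. Each of $(-1,-\frac12)$ and $(\frac12,1)$ contains a knot-free interval of length $1/(2n)$. On these intervals, $s$ equals polynomials $P_-$ and $P_+$ with bounded coefficients.

Let $\tau_1,\dots,\tau_k$ be the knots between the two intervals, and put $\Lambda\phi=\sum_i\Delta s(\tau_i)\phi(\tau_i)/n!$. On $[-\frac12,\frac12]$ we have $s(x)=P_-(x)+\Lambda(x-\cdot)_+^n$. Since $\Lambda(x-\cdot)^n=P_+(x)-P_-(x)$, the moments of $\Lambda$ up to order $n$ are bounded. Newton's interpolation formula gives

$$
\Lambda\phi=\sum_{j=0}^{k-1}\gamma_j\,[\tau_1,\dots,\tau_{j+1}]\phi,\qquad \gamma_j=\Lambda\prod_{i\le j}(\cdot-\tau_i),
$$

so the $\gamma_j$ are bounded. Apply this to $\phi=(x-\cdot)_+^{n-2}$. Its weak derivatives of order $j\le k-1\le n-2$ are bounded on $[-1,1]$, and hence so are these divided differences. This bounds $s''$. $\square$

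For the last two lemmas, let $r=1$ if $m\le2$, and let $3/2<r<\infty$ if $m\ge3$. Given $g$, call a nondegenerate compact interval $J$ *good* if some polynomial $P$ of degree at most $n$ satisfies

$$
P\ge0\ \text{ and }\ B[P,g]\ge\tfrac12\ \text{ on }J,\qquad\int_JP\,(1+|g^{(m)}|)\le1 .
$$

For fixed $J$, such polynomials have bounded coefficients, uniformly in $g$.

**Lemma 9** (Existence of a good interval). *Let $m\ge2$. There are $K$ and $\varepsilon\in(0,\frac12)$, depending only on $m$ and $r$, with the following property. Suppose that $f,g\in W^{m,1}(a,a')$ on a bounded interval, that $f\ge0$, and that*

$$
B[f,g](a)\ge1,\qquad\int_a^{a'}\big(|f^{(m)}g|+f+f|g^{(m)}|^r\big)<\varepsilon .
$$

*Then every partition of $[a,a']$ into $K$ intervals contains a good one.*

**Proof:** *Step 1: reduction to a spline.* We may assume that $g^{(m)}$ is bounded. Indeed, truncate it at $\pm L$, keeping $g(a),\dots,g^{(n)}(a)$ fixed. The resulting functions converge to $g$ in $W^{m,1}$ and in $C^n$, and satisfy the hypotheses for large $L$. Once the lemma is known for them, one interval of the partition is good for infinitely many $L$. A subsequential limit of the corresponding polynomials shows that it is good for $g$.

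For a spline $w$ on $[a,a']$, put $\beta(w)=B[w,g](a)$ and

$$
Q(w)=\sum_{t\in(a,a')}|\Delta w(t)g(t)|+\int_a^{a'}|w|\,(1+|g^{(m)}|^r).
$$

By (3), at every point $x\in[a,a']$ that is not a knot,

$$
|B[w,g](x)-\beta(w)|\le\sum_{t\in(a,a')}|\Delta w(t)g(t)|+\int_a^{a'}|wg^{(m)}|\le Q(w). \tag{6}
$$

In Taylor's formula for $f$ at $a$, move the mass of $f^{(m)}(t)\,dt$ in each cell of a fine grid to the midpoint of that cell. The resulting splines converge uniformly to $f$. For them, the sum in $Q$ is at most $\int|f^{(m)}g|+o(1)$, since $g$ is continuous. Adding a small constant, we obtain a spline $s_0\ge0$ with $Q(s_0)<\varepsilon\beta(s_0)$.

*Step 2: an extremal spline.* Consider the cone of nonnegative splines on $[a,a']$ whose $n$-th derivative jumps only where $s_0^{(n)}$ does, and in the same direction. On this closed finite-dimensional cone, $Q$ is linear, and it is positive away from zero. So $\beta$ attains its maximum on the compact section $\{Q=1\}$ at an extreme point. After rescaling, we obtain $s$ on an extreme ray with

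$$
\beta(s)=1,\qquad Q(s)<\varepsilon .
$$

By (6), $B[s,g]\ge\frac12$ away from the knots. In particular, $s$ vanishes on no interval.

Let $\nu$ be the number of points where $s^{(n)}$ jumps. From now on, only these points count as knots in $(a,a')$. We claim that $s$ has at least $\nu+n$ zeros in $[a,a']$.

Splines with these knots form a space of dimension $\nu+n+1$. If the claim failed, some such spline $w$, not proportional to $s$, would have all the zeros of $s$. Near a zero $z$ of multiplicity $k$, we have $s\ge c|x-z|^k$ for some $c>0$, and $w=O(|x-z|^k)$. Hence $s\pm\delta w$ would lie in the cone for small $\delta$, contradicting extremality.

If $\nu<K$, one interval of the partition has no knot in its interior. It is good, since $\int s(1+|g^{(m)}|)\le2Q(s)<1$. It remains to exclude $\nu\ge K$.

For $n=1$, take $K=2$. Then $s$ has at least three zeros, so it has an interior zero $z$, where $s'(z-)<0<s'(z+)$. The limits $B[s,g](z\pm)=-s'(z\pm)g(z)$ cannot both be positive, a contradiction. Assume from now on that $n\ge2$.

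*Step 3: saturation.* Extend and label the knots so that

$$
t_m<a<t_{m+1}<\dots<t_{m+\nu}<a'<t_{m+\nu+1}.
$$

With $M=\nu+m$, write $s=\sum_{i=1}^Mc_iN_i$ on $[a,a']$. This extends $s$ to $\mathbb R$.

Suppose that the open set $\{\sum|c_i|N_i>0\}$ has $H$ components. It contains every gap meeting $[a,a']$, so consecutive components are separated by a single knot. At such a knot, the $n$ B-splines that are positive have zero coefficients. These groups of coefficients are disjoint, because each component contains at least $m$ gaps.

Apply (B3) on each component, and count $n$ zeros at each separating knot. This gives

$$
M-1\le\big(M-n(H-1)-H\big)+n(H-1)=M-H .
$$

Thus $H=1$. By (B3) again, the coefficients have $M-1$ sign changes. So $s$ is saturated, with $I_s=(t_1,t_{M+m})$.

*Step 4: the cutoff.* The spline $s$ has at least $K/n$ distinct zeros in $[a,a']$, and at most $n$ in the closure of any gap. Take $K=n\big(1+2n^2(2m+1)\big)$. Selecting every $2n^2$-th distinct zero, we obtain zeros $z_0<\dots<z_{2m+1}$ in $[a,a']$ with at least $2n$ knots strictly between neighbors. Put $\ell_k=\ell(z_k)$ for $1\le k\le2m$. Then $\ell_k\le|z_k-z_{k\pm1}|$.

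Start with $w=s$. As long as $I_w\supset[a,a']$, split $w$ by Lemma 6 at the next unused point among $z_1,\dots,z_{2m}$, and keep the piece with the larger value of $\beta$. Each split moves one endpoint of $I_w$ inward by at least one knot. So the process stops after at most $2m-1$ splits. By Lemmas 6 and 7, the final spline satisfies

$$
\beta(w)\ge4^{-m},\qquad|\Delta w|\le|\Delta s|,\qquad|w|\le sW\ \text{ a.e. on }[a,a'],
$$

where

$$
W(x)=\prod_{k=1}^{2m}\Big(1+\frac{C\ell_k}{|x-z_k|}\Big).
$$

Since $\beta(w)>0$, we have $a\in I_w$. Hence $a'\notin I_w$, and $w$ vanishes near $a'$.

*Step 5: the cost of the cutoff.* Let $r'=r/(r-1)<3$ and $J_k=(z_k-\ell_k/2,z_k+\ell_k/2)$. These intervals are disjoint. Outside them, $W\le C$, while on $J_k$ we have $W\le C\ell_k/|x-z_k|$.

Since $s$ is $C^1$ and nonnegative on $[a,a']$, we have $s(z_k)=s'(z_k)=0$. Lemma 8 therefore gives

$$
s(x)\le C(x-z_k)^2\ell_k^{-3}\int_a^{a'}s\qquad\text{on }J_k .
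$$

Because $2-r'>-1$, it follows that $\int_a^{a'}sW^{r'}\le C\int_a^{a'}s$. Now apply the first inequality of (6) at $x=a'$, followed by Young's inequality:

$$
4^{-m}\le\beta(w)\le\sum_{t\in(a,a')}|\Delta s(t)g(t)|+\int_a^{a'}s\big(W^{r'}+|g^{(m)}|^r\big)\le CQ(s)<C\varepsilon .
$$

This is a contradiction if $\varepsilon$ is small enough. $\square$

**Lemma 10** (Vanishing of the boundary form). *Let $m\ge1$ and $a<b\le\infty$. Let $f\ge0$ and $g$ belong to $W^{m,1}(a,a')$ for every $a'<b$, and suppose that*

$$
\int_a^b\big(|f^{(m)}g|+f+f|g^{(m)}|^r\big)<\infty .
$$

*If $b<\infty$, suppose also that $f^{(k)}(x)\to0$ as $x\to b$, for $0\le k\le n$. Then $B[f,g](x)\to0$ as $x\to b$.*

**Proof:** By (3), the limit exists and is finite. Suppose that it is not zero. After multiplying $g$ by a constant and increasing $a$, we may assume that $B[f,g]\ge1$ on $[a,b)$ and that the displayed integral is as small as we like.

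If $m=1$, then $fg\ge1$, so $|f'/f|\le|f'g|$ is integrable. Hence $f$ has a positive limit at $b$, which contradicts the assumptions.

Let $m\ge2$. Suppose that every point of $[a,b)$ is the left endpoint of some compact subinterval that is not good. Placing $K$ such intervals side by side, starting from $a$, contradicts Lemma 9.

So there is $a_0$ such that $[a_0,a']$ is good for every $a'\in(a_0,b)$. Let $a'\to b$, and take a subsequential limit $P$ of the corresponding polynomials. Then $P\ge0$ on $[a_0,b)$, and $P\ne0$ because $B[P,g](a_0)\ge\frac12$. Moreover,

$$
\int_{a_0}^bP\,(1+|g^{(m)}|)\le1 .
$$

This is impossible if $b=\infty$. If $b<\infty$, then $P\ge c(b-x)^n$ near $b$ for some $c>0$, so $\int_{a_0}^b(b-t)^n|g^{(m)}(t)|\,dt<\infty$. For $t\le x<b$ and $0\le k\le n$, we have

$$
(b-x)^k(x-t)^{n-k}\le(b-t)^n .
$$

Taylor's formula at $a_0$ therefore shows that $(b-x)^kg^{(k)}(x)$ is bounded. The assumption on $f$ gives $f^{(n-k)}(x)=o\big((b-x)^k\big)$. Thus every term of $B[f,g]$ tends to zero, a contradiction. $\square$
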